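# A note on the number of covariates that the maximum likelihood estimator can tolerate under linear cluster-weighted models

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian and Student's $t$ linear cluster-weighted models are studied when the number $p$ of covariates grows with the sample size $n$, while the known order, the number of responses and the bounds on the parameters stay fixed. For distinct true components, the maximum likelihood estimator is consistent if $p^2/n\to0$. If $p^2/n\to\infty$ and $p/n\to0$, its consistency for the weights and regressions is decided by the covariate scatter matrices alone, through a sharp threshold given by a Marchenko–Pastur integral. This is proved when these matrices have eigenvalues bounded away from the imposed limits, a limiting spectral distribution, and squared Frobenius distances $o(p)$. If they coincide, almost all units are put in one cluster, however different the regressions are. A minimum distance estimator is consistent whenever $p/n\to0$.

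Keywords: Mixture model; Increasing dimension; Spurious cluster; Eigenvalue constraint; Marchenko–Pastur law

## 1 Introduction

A linear cluster-weighted model describes a heterogeneous population by giving each cluster its own regression and its own covariate distribution. With $p$ covariates and a few responses, a regression has $O(p)$ parameters, whereas a covariate distribution has about $p^2/2$. It is natural to ask whether modelling the covariates can ruin the estimation of the regressions, and how many covariates it takes.

These models originate with Gershenfeld (1997). Ingrassia et al. (2012) study Student's $t$ versions, Dang et al. (2017) allow several responses, and Subedi et al. (2013) handle many covariates through factor structures. Galimberti and Soffritti (2020) prove that the maximum likelihood (ML) estimator is consistent under both the Gaussian and the $t$ model. Related theorems are due to García-Escudero et al. (2017) and Coretto and Hennig (2023). All these consistency results keep the dimension fixed. However, Galimberti and Soffritti bound vectors in Euclidean norm, slopes in operator norm and scatter matrices through their eigenvalues, so their conditions remain meaningful, with the same constants, when $p$ grows.

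The literature on Gaussian mixtures does not settle what happens then. Estimating the density in total variation needs $n$ of order $p^2$, up to logarithms (Ashtiani et al., 2020), but weights and regressions are easier targets. For two balanced, well separated components with a common unknown covariance matrix, ML clusters optimally once $n\gg p\ln n$ (Davis et al., 2021). Bui (2026) gives minimax rates under a common covariance matrix. With unequal matrices, the likelihood has spurious maxima supported by a few units (Day, 1969), and constraints are the usual remedy (Hathaway, 1985). Trapote-Reglero et al. (2026) report that constrained fits deteriorate with the dimension, and point to initialisation and overfitting.

This paper locates the point at which the global constrained maximiser fails. It is consistent when $p^2/n\to0$, with no logarithmic loss. When $\sqrt n\ll p\ll n$, under conditions (A2) and (A3) below, it behaves as if each true cluster it retains were charged a penalty $Kp^2$, for an explicit $K>0$. It merges true clusters when that is cheaper, and leaves the freed components almost empty. As in Neyman and Scott (1948), the failure belongs to the method, since another estimator is consistent for all $p=o(n)$. The case $p^2\asymp n$ and the behaviour of local maximisers are not treated.

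Section 2 fixes the notation and gives an identifiability lemma. Sections 3 and 4 deal with Gaussian and Student's $t$ models, respectively. The longer proofs are collected in the Supplementary Material at the end.

## 2 Linear cluster-weighted models

Let $\|\cdot\|$ be the Euclidean norm of a vector or the operator norm of a matrix, and let $\|\cdot\|_F$ be the Frobenius norm. Let $\mathcal D_r(a,b)$ be the set of symmetric $r\times r$ matrices with eigenvalues in $[a,b]$.

**Definition 1.** *A linear cluster-weighted model of order $G$ has density*

$$f(x,y;\theta)=\sum_{g=1}^G\pi_g f_X(x;\eta_g)f_Y(y\mid x;\beta_g),\qquad (x,y)\in\mathbb R^{p+q},\tag{1}$$

*where $\beta_g=(\lambda_g,B_g,\Gamma_g,\kappa_g)$ and $\eta_g=(\mu_g,\Sigma_g,\nu_g,\beta_g)$. In the Student's $t$ model, $f_X$ is the $t$ density with location $\mu_g$, scatter $\Sigma_g$ and $\nu_g$ degrees of freedom, and $f_Y$ is the one with location $\lambda_g+B_gx$, scatter $\Gamma_g$ and $\kappa_g$ degrees of freedom. In the Gaussian model both are normal, and $\nu_g,\kappa_g$ are omitted.*

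**Definition 2.** *The space $\bar\Theta$ consists of all $\theta$ whose weights sum to one and which satisfy, for every $g$,*

$$\pi_g\ge\varpi,\quad \|\mu_g\|\le R_1,\quad\|\lambda_g\|\le R_2,\quad\|B_g\|\le R_3,$$

$$\Sigma_g\in\mathcal D_p(a,b),\quad\Gamma_g\in\mathcal D_q(a',b'),\quad \nu_g,\kappa_g\in[\nu_-,\nu_+].$$

*Here $0\le\varpi<1/G$, $\nu_->2$, and the other bounds are positive and finite.*

These are conditions (C1)–(C5) and (C7) of Galimberti and Soffritti (2020), together with an optional lower bound on the weights.

Throughout, $G\ge2$, $q$ and the bounds are fixed, while $p$ and the true value $\theta^0\in\bar\Theta$ may depend on $n$. The observations $(x_i,y_i)$, $i\le n$, are i.i.d. from $f(\cdot;\theta^0)$, with unobserved labels $z_i$. The ML estimator $\hat\theta$ is any global maximiser of the log-likelihood $L(\theta)$ on $\bar\Theta$. The posterior probability, under $\hat\theta$, that unit $i$ belongs to component $g$ is denoted by $\tau_{ig}$. The following condition is always assumed.

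**(A1)** The weights $\pi^0_g$ exceed $\varpi$ and do not depend on $n$. The distances $\|\eta^0_g-\eta^0_h\|$, $g\ne h$, are bounded away from zero.

Here $\|\eta-\eta'\|$ is the sum of the norms of the differences between corresponding blocks.

**Definition 3.** *Let $\rho(\theta,\theta^0)$ be the minimum, over relabellings of $\theta$, of $\max_g\{|\pi_g-\pi_g^0|+\|\eta_g-\eta^0_g\|\}$. An estimator is* consistent *if this distance tends to zero in probability. It is* regression-consistent *if the same holds with $\beta$ in place of $\eta$.*

Identifiability is needed in a form that is uniform in $p$. It is obtained by projecting on a subspace of bounded dimension, as Doss et al. (2023) do for location mixtures. Let $d(\theta,\theta^0)$ be the largest difference between the probabilities that the two models give to a half-space of $\mathbb R^{p+q}$.

**Lemma 1.** *In either model, let $\theta=\theta_n$ have arbitrary weights and components within the bounds of Definition 2. If $d(\theta,\theta^0)\to0$, then $\rho(\theta,\theta^0)\to0$. This also holds for $G=1$.*

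*Proof.* In a fixed dimension, distinct normal densities are linearly independent, and so are distinct $t$ densities (Yakowitz and Spragins, 1968; Holzmann et al., 2006). The same then holds for the products $f_Xf_Y$. Indeed, for almost every $x$, finitely many distinct values of $\beta$ give distinct densities $f_Y(\cdot\mid x;\beta)$. A linear relation among the products therefore splits into relations among the densities $f_X$.

Choose a $p\times r$ matrix $O$ with orthonormal columns and bounded $r$ as follows. Its range contains the $2G$ vectors $\mu$ and the rows of the $2G$ matrices $B$ occurring in $\theta$ and $\theta^0$. For each difference of two of the matrices $\Sigma$, it also contains an eigenvector attaining the norm.

Under both parameters, $(O'X,Y)$ follows a model (1) with $r$ covariates, and with $O'\mu$, $O'\Sigma O$, $BO$ in place of $\mu,\Sigma,B$. The bounds and all distances between components are preserved. Every subsequence has a further subsequence along which $r$ is constant and both reduced parameters converge. The two limit laws agree on half-spaces, so they coincide. By linear independence and (A1), the limit parameters coincide up to relabelling. $\square$

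## 3 Consistency and inconsistency of the ML estimator under Gaussian models

The range $p\gg\sqrt n$ is examined under two further conditions. Put $\Delta=\max_{g,h}\|\Sigma^0_g-\Sigma^0_h\|_F$.

**(A2)** $\Sigma_g^0\in\mathcal D_p(a_0,b_0)$ for all $g$, with fixed $a<a_0\le b_0<b$.

**(A3)** $\Delta^2=o(p)$, and the empirical distribution of the eigenvalues of $\Sigma^0_1$ converges weakly to a law $F$.

Two quantities govern this range. The first is the cost of merging true clusters. Let

$$\mathrm{KL}(\Sigma,\Omega)=\tfrac12\{\operatorname{tr}(\Omega^{-1}\Sigma)-p-\ln\det(\Omega^{-1}\Sigma)\},$$

and let $\mathcal S$ be the convex hull of the matrices $\Sigma^0_h$. For a partition $\mathcal P$ of $\{1,\dots,G\}$ into $|\mathcal P|$ blocks, set $D=\mathrm{KL}$ and

$$J(\mathcal P)=\sum_{P\in\mathcal P}\min_{\Omega\in\mathcal S}\sum_{h\in P}\pi_h^0D(\Sigma^0_h,\Omega),\qquad J_{\min}=\min_{|\mathcal P|<G}\frac{J(\mathcal P)}{G-|\mathcal P|}.\tag{2}$$

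The minimising $\Omega$ is the weighted mean of the matrices in the block. Thus, for $G=2$,

$$2J_{\min}=\ln\det(\pi^0_1\Sigma^0_1+\pi^0_2\Sigma^0_2)-\pi^0_1\ln\det\Sigma^0_1-\pi^0_2\ln\det\Sigma^0_2.$$

The second quantity is the reward for fitting a small group. Let $F_\gamma$ be the limiting spectral distribution of the sample covariance matrix of $m$ draws from $N_p(0,\Sigma^0_1)$ when $p/m\to\gamma$. This is the Marchenko–Pastur law with population spectrum $F$ (Bai and Silverstein, 2010). Put $\varphi(x)=\min_{a\le\sigma\le b}(\ln\sigma+x/\sigma)$ and

$$\psi(\gamma,s)=\frac1{2\gamma}\Big\{1+\int\ln(sx)\,dF(x)-\int\varphi(sx)\,dF_\gamma(x)\Big\},\qquad K=\sup_{\gamma>0}\psi(\gamma,1)-\frac14.\tag{3}$$

Finally, let

$$Q_n(\mathcal P)=\frac{nJ(\mathcal P)}{p^2}+K|\mathcal P|.\tag{4}$$

Theorem 1 covers $p\ll\sqrt n$, and Theorem 2 covers $\sqrt n\ll p\ll n$. Both are proved in the Supplementary Material. Lemma 2 shows that $K$ is positive, and Corollary 1 draws the main consequence.

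**Theorem 1.** *If $p^2/n\to0$, then $\hat\theta$ is consistent.*

**Theorem 2.** *Let $p^2/n\to\infty$ and $p/n\to0$, and assume (A2) and (A3).*

*(a) If $\liminf nJ_{\min}/p^2>K$, then $\hat\theta$ is regression-consistent.*

*(b) If $\limsup nJ_{\min}/p^2<K$, then $\min_g\hat\pi_g\to\varpi$ in probability, so $\hat\theta$ is not regression-consistent.*

*(c) Suppose that $\mathcal P^*=\{P_1,\dots,P_k\}$ satisfies $\liminf\{Q_n(\mathcal P)-Q_n(\mathcal P^*)\}>0$ for all $\mathcal P\ne\mathcal P^*$. Put $P_g=\emptyset$ for $g>k$. After relabelling the fitted components,*

$$\frac1n\sum_{i=1}^n\big|\tau_{ig}-1\{z_i\in P_g\}\big|\to0\quad\text{in probability, for every } g.\tag{5}$$

*For $g>k$, $\hat\pi_g\to\varpi$ in probability. For $g\le k$, $\hat\beta_g$ maximises $\beta\mapsto\mathbb E[1\{z\in P_g\}\ln f_Y(Y\mid X;\beta)]$ over the admissible values of $\beta$, up to an error $o_P(1)$.*

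**Lemma 2.** *Under (A2) and (A3), $K\ge\gamma_0/12>0$, where $\sqrt{\gamma_0}=\min\{1-\sqrt{a/a_0},\ \sqrt{b/b_0}-1\}$.*

*Proof.* For $\gamma\le\gamma_0$, the support of $F_\gamma$ lies in $[a_0(1-\sqrt\gamma)^2,b_0(1+\sqrt\gamma)^2]\subseteq[a,b]$, where $\varphi(x)=1+\ln x$. Since determinants are multiplicative, $\int\ln x\,dF_\gamma-\int\ln x\,dF$ is the logarithmic moment of the standard Marchenko–Pastur law. This moment equals $-1-\gamma^{-1}(1-\gamma)\ln(1-\gamma)$, as in the correction to the likelihood ratio test of Bai et al. (2009). Hence

$$\psi(\gamma,1)=\sum_{j\ge1}\frac{\gamma^{j-1}}{2j(j+1)}\ge\frac14+\frac\gamma{12}.\qquad\square$$

The series explains Theorem 2. Fitting a covariance matrix to a large group raises the log-likelihood by about $p^2/4$, as Wilks' theorem suggests. Fitting it to only $p/\gamma$ units raises it by more, even when the fitted eigenvalues stay inside $[a,b]$. The difference is of order $p^2$, while the weights and the regressions contribute only $O(n)$.

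**Corollary 1.** *Let $p^2/n\to\infty$ and $p/n\to0$. Assume (A2) and $\Delta^2=o(p^2/n)$; the latter holds if the matrices $\Sigma_g^0$ coincide. Then the conclusions of Theorem 2(c) hold with $k=1$. If the population least squares coefficients of $Y$ on $X$ and their residual covariance matrix form an admissible value $\bar\beta$, then $\|\hat\beta_1-\bar\beta\|\to0$ in probability.*

*Proof.* Every subsequence has a further subsequence satisfying (A3). Since $J(\mathcal P)=O(\Delta^2)$, along it $Q_n(\mathcal P)\to K|\mathcal P|$, and Theorem 2(c) applies with $k=1$. The expected value of $\ln f_Y$ at $\bar\beta$ exceeds that at $\beta$ by

$$\mathrm{KL}(\bar\Gamma,\Gamma)+\tfrac12\mathbb E\|\Gamma^{-1/2}\{\lambda-\bar\lambda+(B-\bar B)X\}\|^2,$$

with KL taken in dimension $q$. This is at least a constant times $\|\beta-\bar\beta\|^2$, because $\operatorname{Cov}(X)\succeq aI$ and $\|\mathbb EX\|\le R_1$. $\square$

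The collapse can occur even when the clusters barely overlap. Take $G=2$, equal weights, $a<1$, $b>2$ and $\Sigma^0_1=I$, and obtain $\Sigma^0_2$ by doubling $r=o(p)$ of the variances. The error of the Bayes classifier vanishes as soon as $r\to\infty$. Yet $J_{\min}=(r/4)\ln(9/8)$, so the transition from one fitted cluster to two takes place only at

$$r\sim\frac{4K}{\ln(9/8)}\,\frac{p^2}{n}.$$

The data do contain enough information. Let $\tilde\theta$ minimise, over $\bar\Theta$, the largest difference between the empirical and model probabilities of a half-space (Donoho and Liu, 1988).

**Corollary 2.** *If $p/n\to0$, then $\tilde\theta$ is consistent.*

*Proof.* Half-spaces have Vapnik–Chervonenkis (VC) dimension $p+q+1$, so the criterion is $O_P(\sqrt{p/n})$ at $\theta^0$. The triangle inequality gives $d(\tilde\theta,\theta^0)=O_P(\sqrt{p/n})$, and Lemma 1 applies. $\square$

## 4 Consistency and inconsistency of the ML estimator under Student's $t$ models

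In high dimension a $t$ component can rescale each unit at a negligible cost. Accordingly, the quantities in (2)–(4) are now computed from

$$D(\Sigma,\Omega)=\min_{s>0}\mathrm{KL}(s\Sigma,\Omega),\qquad K=\sup_{\gamma>0,\,s>0}\psi(\gamma,s)-\frac14.\tag{6}$$

**Theorem 3.** *With the definitions (6), Theorems 1 and 2, Lemma 2 and Corollaries 1 and 2 hold under the Student's $t$ model, except for the statement about least squares in Corollary 1.*

*Proof.* The Supplementary Material proves Theorems 1 and 2 for both models at once. The change (6) cannot decrease $K$ or increase $J$, so the other proofs are unaffected. $\square$

Thus, for given weights, scatter matrices and bounds, the threshold in Theorem 2 is at least as demanding under the $t$ model as under the Gaussian one.

# Supplementary Material

## A Some results about the likelihood of a group of units

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $p$. "With high probability" means with probability tending to one. Gaussian concentration, Bernstein's inequality and the norm bounds for random matrices can be found in Vershynin (2018).

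Write

$$x_i=\mu^0_{z_i}+\xi_i/\sqrt{u_i},\qquad \xi_i=(\Sigma^0_{z_i})^{1/2}w_i,\qquad y_i=\lambda^0_{z_i}+B^0_{z_i}x_i+e_i,$$

where $w_i\sim N_p(0,I)$, $u_i$ and $e_i$ are independent given $z_i$. In the Gaussian model $u_i=1$. In the $t$ model $u_i$ is gamma distributed with shape and rate $\nu^0_{z_i}/2$.

Let $\ell(\xi;\Sigma)=-\frac12(\ln\det\Sigma+\xi'\Sigma^{-1}\xi)$. Put $\ell_*=\ell$ in the Gaussian model, and

$$\ell_*(\xi;\Sigma)=\max_{s>0}\ell(\xi;\Sigma/s)=-\tfrac12\ln\det\Sigma-\tfrac p2\ln(\xi'\Sigma^{-1}\xi/p)-\tfrac p2$$

in the $t$ model. Up to terms free of $\Sigma$, the latter is the angular Gaussian log-likelihood of Tyler (1987).

Subsets of $\{1,\dots,n\}$ are denoted by $A$. Since $\binom nm\le(en/m)^m\le e^{2\sqrt{nm}}$,

$$\sum_{A\ne\emptyset}e^{-3\sqrt{n|A|}}\le ne^{-\sqrt n}\to0.\tag{S1}$$

The envelope function of Galimberti and Soffritti (2020) has mean of order at least $p$. The first lemma gives a bound of order one per unit, once the term involving $\Sigma$ has been removed.

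**Lemma 3.** *Let $n^{1/4}\le p=o(n)$. There are random variables $c_i$, free of the fitted parameters, such that with high probability, for all $A$ and all admissible $\eta$,*

$$\sum_{i\in A}\Big\{|\ln f_X(x_i;\eta)-c_i-\ell_*(\xi_i;\Sigma)|+|\ln f_Y(y_i\mid x_i;\beta)|\Big\}\le C\big(p+\sqrt{n|A|}\big).\tag{S2}$$

*Moreover, for each $h$, the average $n^{-1}\sum_i1\{z_i=h\}\ln f_Y(y_i\mid x_i;\beta)$ differs from its mean by $o_P(1)$, uniformly in $\beta$.*

*Proof.* Let $\zeta_i=1+\|e_i\|^2$ in the Gaussian model, and $\zeta_i=1+u_i+|\ln u_i|+\ln(1+\|e_i\|^2)$ in the $t$ model. In both, $\mathbb Ee^{c\zeta_i}\le C$. Let $W_A$ have rows $w_i'$, $i\in A$. By standard tail bounds and (S1), with high probability, for all $i$ and $A$,

$$\tfrac p2\le\|w_i\|^2\le2p,\quad u_i\le(\ln n)^2,\quad\sum_j\zeta_j^2\le Cn,\quad\|W_A\|^2\le C\big(p+\sqrt{n|A|}\big).\tag{S3}$$

Below, $T$ denotes a matrix of bounded norm with at most $3q$ rows. It may depend on the parameters and on $z_i$, but not otherwise on $i$. By (S3) and the Cauchy–Schwarz inequality, it suffices to bound the $i$th term of (S2) by $C(\zeta_i+\|Tw_i\|^2)$.

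For the Gaussian $f_X$, this follows by expanding the square. For the $t$ density, let $\delta_i=(x_i-\mu)'\Sigma^{-1}(x_i-\mu)$ and $v=\mu^0_{z_i}-\mu$. Then

$$u_i(\nu+\delta_i)=\xi_i'\Sigma^{-1}\xi_i+2\sqrt{u_i}\,v'\Sigma^{-1}\xi_i+u_i(\nu+v'\Sigma^{-1}v)=(1+r_i)\,\xi_i'\Sigma^{-1}\xi_i,$$

where the last equality defines $r_i$. By (S3), $\xi_i'\Sigma^{-1}\xi_i\asymp p$, $|r_i|\le\frac12$ for large $n$, and $p|r_i|\le C\{u_i+(v'\Sigma^{-1}\xi_i)^2\}$. Stirling's formula gives

$$\ln f_X(x_i;\eta)=\text{const}(p)+\tfrac\nu2\ln p-\tfrac12\ln\det\Sigma-\tfrac{\nu+p}2\ln(\nu+\delta_i)+O(1).$$

This equals $\text{const}(p)+\frac p2\ln u_i+\ell_*(\xi_i;\Sigma)+O(1+|\ln u_i|+p|r_i|)$, and the first two terms define $c_i$.

The residual in $f_Y$ is $\tilde e_i=e_i+(B^0_{z_i}-B)\xi_i/\sqrt{u_i}+O(1)$. Now $|\ln f_Y|\le C(1+\|\tilde e_i\|^2)$ in the Gaussian model, and $|\ln f_Y|\le C\{1+\ln(1+\|\tilde e_i\|^2)\}$ in the $t$ model. Both bounds are at most $C(\zeta_i+\|Tw_i\|^2)$, which proves (S2).

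The last bound also shows that $\ln f_Y$ is sub-exponential, uniformly in $\beta$. A net of fixed mesh for $\beta$ has $e^{O(p)}=e^{o(n)}$ points, so Bernstein's inequality gives uniform convergence on the net. Differentiation along a segment gives

$$|\ln f_Y(y_i\mid x_i;\beta)-\ln f_Y(y_i\mid x_i;\beta')|\le C\|\beta-\beta'\|(\zeta_i+u_i^{-1}+\|Tw_i\|^2).$$

In the $t$ model this uses the boundedness of the gradient of $\ln f_Y$ with respect to the residual. Since $\nu_->2$, the average of the last factor is $O_P(1)$, uniformly in $\beta$ and $\beta'$. Letting the mesh tend to zero completes the proof. $\square$

The next lemma concerns one Gaussian fit to heterogeneous data. The key step is that the square root of the likelihood gain is a globally Lipschitz function of the data.

**Lemma 4.** *Fix $\Lambda>1$ and $0<\alpha<\alpha'$. Let $\xi_i\sim N_p(0,\Omega_i)$, $i\le m$, be independent, with $\Omega_i\in\mathcal D_p(1/\Lambda,\Lambda)$. Put $\bar\Omega=m^{-1}\sum_i\Omega_i$, $V=\sum_i\mathrm{KL}(\Omega_i,\bar\Omega)$ and*

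$$H=\max_{\Sigma\in\mathcal D_p(\alpha,\alpha')}\sum_i\{\ell(\xi_i;\Sigma)-\ell(\xi_i;\Omega_i)\}.$$

*(a) For $t\ge1$, $|H-\mathbb EH|\le C(\sqrt{tmp}+t)$ with probability at least $1-4e^{-t}$.*

*(b) Let the eigenvalues of $\bar\Omega$ lie in a fixed compact subinterval of $(\alpha,\alpha')$. Then (a) holds with $p^2+V$ in place of $mp$, and $\mathbb EH\le Cp^2-V$. If also $m\ge p$, then*

$$|\mathbb EH+V-p^2/4|\le C\{p+(p^2+V)\sqrt{p/m}\}.\tag{S4}$$

*Proof.* Define $\varphi$ with the interval $[\alpha,\alpha']$. Let $\Xi$ have rows $\xi_i'$, and let $S=\Xi'\Xi/m$. In an eigenbasis of $\Sigma$, concavity of $\varphi$ gives

$$\ln\det\Sigma+\operatorname{tr}(\Sigma^{-1}S)\ge\sum_j\varphi(S_{jj})\ge\operatorname{tr}\varphi(S).$$

Equality holds when $\Sigma$ is $S$ with its eigenvalues truncated to $[\alpha,\alpha']$. Hence, for any $\Omega\in\mathcal D_p(\alpha,\alpha')$, $H=U+Z$, where

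$$U(\Xi)=\tfrac m2\{\ln\det\Omega+\operatorname{tr}(\Omega^{-1}S)-\operatorname{tr}\varphi(S)\}\ge0,\qquad Z=\sum_i\{\ell(\xi_i;\Omega)-\ell(\xi_i;\Omega_i)\}.$$

*Concentration.* The even function $x\mapsto\varphi(x^2)+x^2/\alpha$ is continuously differentiable and piecewise convex, hence convex. Its sum over the singular values of a matrix is therefore a convex function of that matrix (Lewis, 1995). Since $\Omega^{-1}\preceq I/\alpha$, it follows that $U(\Xi)-\|\Xi\|_F^2/\alpha$ is concave. So for each $\Xi$ there is a matrix $N$ with

$$0\le U(\Xi+E)\le U(\Xi)+\operatorname{tr}(N'E)+\|E\|_F^2/\alpha\quad\text{for all }E.$$

Taking $E=-\alpha N/2$ gives $\|N\|_F^2\le4U(\Xi)/\alpha$. Substituting this bound back gives

$$\sqrt{U(\Xi+E)}\le\sqrt{U(\Xi)}+\|E\|_F/\sqrt\alpha.$$

By Gaussian concentration of $\sqrt U$, $|U-\mathbb EU|\le C(\sqrt{t\,\mathbb EU}+t)$ with probability at least $1-2e^{-t}$.

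Up to a constant, $Z$ is a Gaussian quadratic form. Its mean is $-V_\Omega$, where $V_\Omega=\sum_i\mathrm{KL}(\Omega_i,\Omega)\asymp\sum_i\|\Omega_i-\Omega\|_F^2$. Bernstein's inequality gives $|Z+V_\Omega|\le C(\sqrt{tV_\Omega}+t)$ with probability at least $1-2e^{-t}$. Since $\mathbb EU+V_\Omega\le Cmp$, part (a) follows.

*Mean.* For (b), take $\Omega=\bar\Omega$, so that $\mathbb EH=\mathbb EU-V$. Put $R=\bar\Omega^{-1/2}S\bar\Omega^{-1/2}-I$. With $E=\bar\Omega^{1/2}\Sigma^{-1}\bar\Omega^{1/2}-I$,

$$U=\tfrac m2\max_\Sigma\{\ln\det(I+E)-\operatorname{tr}E-\operatorname{tr}(ER)\}\le\tfrac m2\max_E\{-c\|E\|_F^2+\|E\|_F\|R\|_F\}\le Cm\|R\|_F^2.$$

If $\|R\|$ is below a suitable constant, then $S$ is admissible and $U=\frac m2\operatorname{tr}\{R-\ln(I+R)\}$. In all cases, therefore,

$$|U-\tfrac m4\|R\|_F^2|\le Cm\|R\|_F^2\|R\|\le Cmp\|R\|^3.$$

The matrices $M_i=\bar\Omega^{-1/2}\Omega_i\bar\Omega^{-1/2}$ have average $I$, so

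$$m\mathbb E\|R\|_F^2=\frac1m\sum_i\{(\operatorname{tr}M_i)^2+\operatorname{tr}M_i^2\}=p^2+p+\frac1m\sum_i\{(\operatorname{tr}(M_i-I))^2+\|M_i-I\|_F^2\}.$$

The middle expression is at most $Cp^2$. Thus $\mathbb EU\le Cp^2$, which proves the first two claims of (b). The last term is at most $CpV/m$. For $m\ge p$, Bernstein's inequality on a net of the unit sphere gives $\mathbb E\|R\|^3\le C(p/m)^{3/2}$, and (S4) follows. $\square$

In the rest of this section, expectations are conditional on the labels. Define

$$H(A)=\max_{\Sigma\in\mathcal D_p(a,b)}\sum_{i\in A}\{\ell_*(\xi_i;\Sigma)-\ell(\xi_i;\Sigma^0_{z_i})\},\qquad M(A)=\min_{\Omega\in\mathcal S}\sum_{i\in A}D(\Sigma^0_{z_i},\Omega).$$

For positive scales $\mathbf s=(s_i)_{i\in A}$, let $H(A,\mathbf s)$ be the same maximum with $\ell(\xi_i;\Sigma/s_i)$ in place of $\ell_*(\xi_i;\Sigma)$. In the Gaussian model only $s_i\equiv1$ is allowed. In both models $H(A,\mathbf s)\le H(A)$.

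The variable $H(A,\mathbf s)$ is the $H$ of Lemma 4 for the interval $[a,b]$, the vectors $\sqrt{s_i}\,\xi_i$ and $\Omega_i=s_i\Sigma^0_{z_i}$. Let $V(A,\mathbf s)$ be the corresponding $V$. The matrix $\bar\Omega$ is the mean of the $s_i$ times an element of $\mathcal S$, so

$$V(A,\mathbf s)\ge M(A).\tag{S5}$$

**Lemma 5.** *Assume the hypotheses of Theorem 2, and let the scales lie in a fixed compact subset of $(0,\infty)$.*

*(a) If $p/|A|\to\gamma\in(0,\infty)$ and the scales have a common value tending to $s$, then $\mathbb EH(A,\mathbf s)/p^2\to\psi(\gamma,s)$.*

*(b) The constant $K$ is finite. For fixed $L_0$, $\mathbb EH(A,\mathbf s)\le\{\frac14+K+o(1)\}p^2$, uniformly in $\mathbf s$ and in $|A|\le L_0p$.*

*Proof.* Let $m=|A|=O(p)$. Replace every $\Sigma^0_{z_i}$ by $\Sigma^0_1$, keeping $w_i$ fixed. Each true log-determinant changes by at most $C\Delta\sqrt p$. The expected maximum over $\Sigma$ of the change in $\xi_i'\Sigma^{-1}\xi_i$ obeys the same bound, because $\|(\Sigma^0_h)^{1/2}-(\Sigma_1^0)^{1/2}\|_F\le C\Delta$. Thus $\mathbb EH(A,\mathbf s)$ changes by $O(m\Delta\sqrt p)=o(p^2)$, and the $\xi_i$ may be taken to be i.i.d.

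For a common scale $s$,

$$\mathbb EH(A,\mathbf s)=\tfrac m2\{p+\ln\det(s\Sigma^0_1)-\mathbb E\operatorname{tr}\varphi(sS)\},\qquad S=\frac1m\sum_{i\in A}\xi_i\xi_i'.\tag{S6}$$

The function $\varphi$ is Lipschitz, and $\mathbb E\operatorname{tr}S^2=O(p)$ when $m\asymp p$. The Marchenko–Pastur theorem therefore gives (a).

Since $1/b\le\varphi'\le1/a$ and $F_\gamma$ has mean in $[a,b]$, the function $\psi(\gamma,\cdot)$ increases below $a/b$ and decreases above $b/a$. Between these values it is bounded above uniformly in $\gamma$, by (a) and by Lemma 4(b) applied with a wider interval. Hence $K<\infty$.

For a common scale, (b) follows from (a) along subsequences, because (S6) is $O(mp)=o(p^2)$ when $m=o(p)$.

Unequal scales are handled by geodesic convexity, as in Wiesel (2012). The geometric mean $N\#\tilde N$ of two positive definite matrices is monotone in each argument, has determinant $(\det N\det\tilde N)^{1/2}$, and satisfies $\sqrt{s\tilde s}\,(N\#\tilde N)\preceq(sN+\tilde s\tilde N)/2$ (Bhatia, 2007, Chapter 4). Apply this to the inverses of the maximisers for $\mathbf s$ and $\tilde{\mathbf s}$. Their geometric mean is the inverse of an admissible matrix, and it shows that $H(A,\mathbf s)$ is midpoint concave, hence concave, in $(\ln s_i)_{i\in A}$.

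The expectation is also symmetric in these variables. By Jensen's inequality, it does not decrease when every scale is replaced by the geometric mean of all the scales. This reduces (b) to the case of a common scale. $\square$

**Lemma 6.** *(a) If $n^{1/4}\le p=o(n)$, then with high probability $H(A)\le C(p^2+\sqrt{n|A|})$ for all $A$.*

*(b) Under the hypotheses of Theorem 2, for each $\varepsilon\in(0,1)$ there is $L_0$ such that, with high probability, for all $A$,*

$$H(A)\le\begin{cases}(\frac14+K+\varepsilon)p^2,&|A|\le L_0p,\\[2pt](\frac14+\varepsilon)p^2-(1-\varepsilon)M(A),&|A|>L_0p.\end{cases}$$

*Proof.* In the $t$ model, restrict the scales to the grid of points $s_i=e^{j_i/\sqrt p}$, $j_i\in\mathbb Z$, in $[a/(3b),3b/a]$. On (S3), the best scale $p/(\xi_i'\Sigma^{-1}\xi_i)$ lies in $[a/(2b),2b/a]$. Multiplying it by $e^x$ lowers $\ell(\xi_i;\Sigma/s_i)$ by $\frac p2(e^x-1-x)$. Therefore

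$$H(A)\le\max_{\mathbf s\text{ in the grid}}H(A,\mathbf s)+|A|.\tag{S7}$$

In the Gaussian model the grid is the single vector of ones, and (S7) is trivial.

Let $\bar s_h$ be the mean scale of the units of $A$ with label $h$, and let $l_h$ be an integer nearest to $\sqrt p\ln\bar s_h$. Since $\|\Sigma_h^0\|_F^2\ge a^2p$,

$$V(A,\mathbf s)\ge c\sum_{i\in A}\|s_i\Sigma^0_{z_i}-\bar\Omega\|_F^2\ge cp\sum_{i\in A}(s_i-\bar s_{z_i})^2\ge c\sum_{i\in A}(j_i-l_{z_i})^2.$$

For every $\delta>0$ and $A\neq\emptyset$, it follows that

$$\sum_{\mathbf s}e^{-\delta V(A,\mathbf s)}\le(C\sqrt p)^G\Big(\sum_{j\in\mathbb Z}e^{-c\delta j^2}\Big)^{|A|}\le e^{C_\delta\sqrt{n|A|}}.$$

Choose $\Lambda$ so that $[1/\Lambda,\Lambda]$ contains $[a,b]$ and the spectra of all the matrices $s_i\Sigma^0_{z_i}$. Let $H^+(A,\mathbf s)\ge H(A,\mathbf s)$ be the maximum taken over $\mathcal D_p(1/(2\Lambda),2\Lambda)$. Apply Lemma 4(a) to $H$ and Lemma 4(b) to $H^+$, with

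$$t=\delta V(A,\mathbf s)+(C_\delta+3)\sqrt{n|A|}.$$

By (S1), the failure probabilities sum to $o(1)$ over all $A$ and $\mathbf s$. Given $\varepsilon'>0$, take $\delta$ small and use $V\le C|A|p$. Then, with high probability, for all $A$ and all $\mathbf s$ in the grid,

$$H(A,\mathbf s)\le\mathbb EH(A,\mathbf s)+\varepsilon'|A|p+C_{\varepsilon'}\sqrt{n|A|},\tag{S8}$$

$$H(A,\mathbf s)\le\mathbb EH^+(A,\mathbf s)+\varepsilon'\{p^2+V(A,\mathbf s)\}+C_{\varepsilon'}\sqrt{n|A|}.\tag{S9}$$

Part (a) follows from (S7), (S9) with $\varepsilon'=1$, and $\mathbb EH^+\le Cp^2-V$.

For (b), first choose $L_0$ so that $C/\sqrt{L_0}\le\varepsilon/4$, where $C$ is the constant in (S4) for $H^+$. Then choose $\varepsilon'=\varepsilon/(4L_0)$, with $L_0\geq1$. Recall that $n=o(p^2)$. For small sets, combine (S7), (S8) and Lemma 5(b). For large sets, combine (S7), (S9), (S4) and (S5). $\square$

## B Proof of Theorem 1

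By passing to subsequences, it may be assumed that either $p\le n^{1/4}$ for all $n$, or $p>n^{1/4}$ for all $n$.

Construct $\theta'$ from $\hat\theta$ as follows. Take weights proportional to $\lceil n\hat\pi_g\rceil$. Move all component parameters other than $\Sigma_g$ to a fixed $n^{-2}$-net. If $p\le n^{1/4}$, do the same for $\Sigma_g$.

The Lipschitz constant of $\ln(f_Xf_Y)$ in $\eta$ is at most $Cp(1+\|x\|^2+\|y\|^2)$, and $\pi'_g\ge n\hat\pi_g/(n+G)$. Hence

$$L(\theta')\ge L(\theta^0)-O_P(1).\tag{S10}$$

Let $\mathcal A(\theta)=\int\sqrt{f(\cdot;\theta)f(\cdot;\theta^0)}$. It suffices to show that $\mathcal A(\theta')\to1$ in probability. This gives convergence in total variation, so Lemma 1 applies to $\theta'$, and $\theta'$ is within $o(1)$ of $\hat\theta$.

*Case $p\le n^{1/4}$.* There are $e^{O(p^2\ln n)}=e^{o(n)}$ possible values of $\theta'$. If $\mathcal A(\theta)\le1-\varepsilon$, Markov's inequality gives

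$$\Pr\{L(\theta)\ge L(\theta^0)-\varepsilon n\}\le e^{\varepsilon n/2}(1-\varepsilon)^n\le e^{-\varepsilon n/2}.$$

A union bound and (S10) finish this case.

*Case $p>n^{1/4}$.* A net for $\Sigma_g$ would now cost a logarithm. VC classes of density ratios are used instead, in the spirit of Baraud et al. (2017). Write $r=f(\cdot;\theta')/f(\cdot;\theta^0)=\sum_gr_g$, with one term per component, and fix $N>1$.

The parameters other than the $\Sigma_g$ take $e^{O(p\ln n)}=e^{o(n)}$ values. Fix them, and fix $t>0$. In the Gaussian model $-\ln f_X$ is a quadratic polynomial, and in the $t$ model $f_X^{-2/(\nu+p)}$ is one. So $\{r_g>t\}$ is a set on which some quadratic polynomial in $x$ is smaller than a fixed function. Such sets have VC dimension $O(p^2)=o(n)$ (van der Vaart and Wellner, 1996, Section 2.6). By Sauer's lemma they cut out $e^{o(n)}$ subsets of any $n$ points.

Finitely many such level sets determine $\min(r,N)$ to any fixed accuracy. Thus, on any $n$ points, the bounded classes $\{\min(r,N)\}$ and $\{\min(r,N)^{1/2}\}$ have $e^{o(n)}$ covering numbers in the supremum norm at every fixed radius. By symmetrisation and Hoeffding's inequality, both satisfy a uniform law of large numbers.

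Since $r$ has mean one, the set $A=\{i:r(x_i,y_i)>N\}$ has at most $2n/N$ elements with high probability. Split $A$ into sets $A_g$ according to the component of $\theta'$ with the largest density. Bound $f(x_i,y_i;\theta^0)$ from below by its term with index $z_i$. Then (S2), the inequality $\ell_*\ge\ell$ and Lemma 6(a) give

$$\sum_{i\in A}\ln r(x_i,y_i)\le\sum_gH(A_g)+C(p+\sqrt{n|A|})\le C(p^2+n/\sqrt N).$$

Finally, $\ln r\le2\{\min(r,N)^{1/2}-1\}+1\{r>N\}\ln r$. Averaging over the sample and using (S10) yields

$$2\{1-\mathcal A(\theta')\}\le C/\sqrt N+o_P(1).$$

The constant $C$ does not depend on $N$, which is arbitrary. $\square$

## C Proof of Theorem 2

Steps 1–3 are conditional on the labels, with class sizes $\{1+o(1)\}n\pi_h^0$. An *allocation* is an ordered partition $(A_1,\dots,A_G)$ of the units, in which empty sets are allowed. Inequalities hold with high probability.

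**Step 1: reduction to allocations.** Let $L^0=\sum_i\{c_i+\ell(\xi_i;\Sigma^0_{z_i})\}$. Given any allocation $(\tilde A_g)$, take equal weights and scatter matrices attaining $H(\tilde A_g)$. By (S2),

$$L(\hat\theta)-L^0\ge\sum_gH(\tilde A_g)-Cn.$$

Next, assign the units independently to groups $g_i$, with probabilities $\tau_{ig}$. Let $m_{gh}$ be the number of units in group $g$ with label $h$. The nonnegative variable $-\sum_i\ln\tau_{ig_i}$ has mean at most $n\ln G$, and the variances of the $m_{gh}$ sum to at most $n$. By Markov's inequality, some realisation $(A_g)$ satisfies

$$-\sum_i\ln\tau_{ig_i}\le2n\ln G,\qquad\max_{g,h}\Big|m_{gh}-\sum_{i:z_i=h}\tau_{ig}\Big|\le2\sqrt n.\tag{S11}$$

Now $f(x_i,y_i;\hat\theta)$ is at most the density of component $g_i$ divided by $\tau_{ig_i}$. So (S2) gives $L(\hat\theta)-L^0\le\sum_gH(A_g)+Cn$. Hence, for every allocation $(\tilde A_g)$,

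$$\sum_gH(A_g)\ge\sum_gH(\tilde A_g)-Cn.\tag{S12}$$

**Step 2: a competing allocation.** Let $\mathcal P^*$ minimise $Q_n$, and let $k$ be its number of blocks. Comparison with the partition into singletons shows that $Q_n(\mathcal P^*)\le GK$.

Fix a small $\varepsilon>0$. Choose $(\gamma,s)$, with $s=1$ in the Gaussian model, such that $\psi(\gamma,s)>\frac14+K-\varepsilon$. Form $G-k$ disjoint groups of $\lfloor p/\gamma\rfloor$ units, without looking at the data. By Lemmas 4(a) and 5(a), each of them has $H\ge(\frac14+K-\varepsilon)p^2$.

Group the remaining units according to the blocks of $\mathcal P^*$. The costs $M$ of these $k$ groups sum to $\{1+o(1)\}nJ(\mathcal P^*)=O(p^2)$. For one such group $A$, take the scales attaining $M(A)$. They equal one in the Gaussian model. In the $t$ model they have the form $p/\operatorname{tr}(\Omega^{-1}\Sigma^0_h)\in[a/b,b/a]$.

Divide these scales by their mean over $A$, so that $\bar\Omega\in\mathcal S\subseteq\mathcal D_p(a_0,b_0)$. The quantity $V=\min_{\Omega\succ0}\sum_i\mathrm{KL}(\Omega_i,\Omega)$ is unchanged by a common rescaling, so $V(A,\mathbf s)\le M(A)$. Lemma 4(b), with the interval $[a,b]$, gives $H(A)\ge p^2/4-M(A)-o_P(p^2)$.

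Return to the allocation of Step 1. Call $A_g$ *large* if $|A_g|>L_0p$, with $L_0$ from Lemma 6(b), and let $k'\ge1$ be the number of large groups. Insert the lower bounds just obtained and the upper bounds of Lemma 6(b) into (S12). The terms $Gp^2/4$ cancel, and

$$\frac{1-\varepsilon}{p^2}\sum_{g\text{ large}}M(A_g)+Kk'\le Q_n(\mathcal P^*)+3G\varepsilon.\tag{S13}$$

Under the hypothesis of (b), $\limsup Q_n(\mathcal P^*)<GK$. For small $\varepsilon$, (S13) then forces $k'<G$. By (S11), $\min_g\sum_i\tau_{ig}=o_P(n)$.

**Step 3: the fitted partition.** Assume the hypothesis of (c). For large $g$, put $t_{gh}=m_{gh}/\sum_{g'\text{ large}}m_{g'h}$. The denominators are $\{1+o(1)\}n\pi^0_h$, because $p=o(n)$.

Let $\sigma$ send each label $h$, independently, to the large group $g$ with probability $t_{gh}$. Let $\mathcal P_\sigma$ be the partition of the labels induced by $\sigma$. If $\Omega_g$ attains $M(A_g)$, then

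$$\sum_{g\text{ large}}M(A_g)\ge(1-\varepsilon)n\,\mathbb E_\sigma\sum_h\pi_h^0D(\Sigma^0_h,\Omega_{\sigma(h)})\ge(1-\varepsilon)n\,\mathbb E_\sigma J(\mathcal P_\sigma).$$

The right side of (S13) is bounded, so

$$\mathbb E_\sigma\big[Q_n(\mathcal P_\sigma)-Q_n(\mathcal P^*)+K(k'-|\mathcal P_\sigma|)\big]\le C\varepsilon,$$

with $C$ free of $\varepsilon$. Call $\sigma$ *correct* if it uses every large group and $\mathcal P_\sigma=\mathcal P^*$. The integrand is zero for correct maps. For all other maps it is bounded below by a positive constant, by hypothesis and Lemma 2. Thus $\sigma$ is incorrect with probability at most $C\varepsilon$.

A most likely map $\sigma^*$ has probability at least $G^{-G}$, so it is correct when $\varepsilon$ is small. Changing the single value $\sigma^*(h)$ to another large group $g$ produces an incorrect map, whose probability is at least $t_{gh}G^{-G}$. Hence $t_{gh}\le C\varepsilon$ for all $g\ne\sigma^*(h)$. Since $\varepsilon$ is arbitrary, (S11) gives (5).

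**Step 4: the parameters.** By the inequality underlying the EM algorithm, the global maximiser $\hat\theta$ also maximises

$$\sum_{i,g}\tau_{ig}\{\ln\pi_g+\ln f_X(x_i;\eta_g)+\ln f_Y(y_i\mid x_i;\beta_g)\}$$

over $\bar\Theta$. The weights and each $\beta_g$ can be optimised separately.

With $N_g=\sum_i\tau_{ig}$, the weights are $\hat\pi_g=\max(\varpi,N_g/\omega)$ for a multiplier $\omega\ge n$. So $\hat\pi_g\to\varpi$ whenever $N_g=o_P(n)$. Together with Step 2 and (A1), this proves (b). It also proves the claim about the weights in (c).

Each $\hat\beta_g$ maximises $\sum_i\tau_{ig}\ln f_Y(y_i\mid x_i;\beta)$. A sum of nonnegative terms with weights in $[0,1]$ totalling at most an integer $m$ is bounded by the sum of its $m$ largest terms. By (5) and (S2), replacing $\tau_{ig}$ with $1\{z_i\in P_g\}$ therefore changes this criterion by $o_P(n)$, uniformly in $\beta$. The second part of Lemma 3 now completes the proof of (c).

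Under the hypothesis of (a), part (c) applies to the partition into singletons. Then $N_g/n\to\pi_g^0>\varpi$, so $\hat\pi_g\to\pi^0_g$. Moreover, consider the two one-component models that have the true covariate law of class $g$ and the regression parameters $\beta^0_g$ and $\hat\beta_g$. By (c), their Kullback–Leibler divergence tends to zero in probability. Pinsker's inequality and Lemma 1 with $G=1$ give $\|\hat\beta_g-\beta^0_g\|\to0$ in probability, which proves (a). $\square$
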